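# The Discrimination Capacity of Nonparametric Hypothesis Testing on Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many unknown distributions can be told apart from $n$ test samples when each is known only through $N$ training samples. The distributions are arbitrary on an alphabet of size $k\gg n$, and different hypotheses are separated in total variation, Hellinger distance, or a similar divergence. For every limit of $N/k$, we give a single-letter formula for the *discrimination capacity*, the largest exponential growth rate of the number of hypotheses that allows vanishing error. The formula is a minimum of mutual information over Poisson ensembles. It is attained by an explicit test that applies Good–Turing estimation across classes, and a strong converse holds. We evaluate it in closed form for long and for short training sequences. We also show that every nearest-neighbor test, whatever distance it uses, falls short of capacity by an unbounded factor when training data are scarce.

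## I. Introduction

Shannon's coding theorem gives the exact exponential number of messages that a receiver can distinguish. Li, Wang, Bucci, Liang, Chen and Varshney [1] asked for its counterpart in classification. There are $M=e^{nD}$ hypotheses, each a cluster of unknown distributions represented by training sequences, and a test sequence of length $n$ must be assigned to its cluster. They called the largest feasible $D$ the discrimination capacity.

For known distributions, [1] bounds the capacity from below by the least pairwise Chernoff information. For unknown distributions, it gives the rates of nearest-neighbor tests based on the maximum mean discrepancy (MMD) and the Kolmogorov–Smirnov (KS) distance. It also gives an upper bound from Fano's inequality. In the example of [1], the proved lower bounds for these tests and the Fano bound differ by two orders of magnitude. Moreover, the known and unknown cases use different distances, so the bounds do not show what it costs not to know the distributions.

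In this paper, we measure separation in both cases by the same distance, such as total variation or Hellinger distance, and find the worst-case capacity exactly. Under such separation, the complexity of the distributions must be restricted for classification to be possible [7]. We assume only that they live on an alphabet of size $k$ that is large compared with $n$. This also covers real-valued samples quantized into $k$ cells. If $N/k\to c$ and the separation is $\delta$, the capacity is a function $C(\delta,c)$. It rises from zero at $c=0$ to the capacity for known distributions at $c=\infty$.

### A. Main Contributions

- We prove a single-letter formula for the discrimination capacity, with a strong converse (Theorem 1). The test that attains it is exponentially consistent and handles composite hypotheses of any diameter.
- We evaluate $C(\delta,\infty)$ and the slope of $C(\delta,c)$ at $c=0$ for total variation and Hellinger separation (Theorem 2). The cost of not knowing the distributions is at most $1/c$ nats per test sample.
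- We show that every nearest-neighbor test has rate $O(c^2)$ as $c\to0$, whereas the capacity is of order $c$ (Theorem 3).

### B. Related Work

**Classification with training sequences:** The problem goes back to Ziv [2] and Gutman [3] for a fixed alphabet and a fixed number of hypotheses. See [4] for second-order results. Binary classification on large alphabets was studied in [5], [6].

The closest work is that of Gerber and Polyanskiy [7] and Gerber, Han and Polyanskiy [8], who found the binary sample complexity under total variation separation up to constant factors. With a union bound, [8] gives a rate of order $\min\{\delta^2,c\delta^4,c^2\delta^4\}$ in our setting. Kumar, Pote and Scarlett [9] treat unequal training lengths up to logarithmic factors, with an extension to several hypotheses. To our knowledge, no exact rate was known.

**Many hypotheses:** Capacities for classes drawn from a known model appear in biometric identification [10] and subspace classification [11]. Gaussian classification with many classes is studied in [12]. Our converse draws random classes as in [10] and uses a threshold bound of the Verdú–Han type [13]. Our main task is achievability, where the classes are arbitrary and follow no model.

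**Techniques:** We use the estimator of Good [14] and Robbins [15], a variant of which was applied to binary classification in [16]. Lemma 2 is a crude version of the competitive guarantee of Orlitsky and Suresh [17], which we apply with the roles of classes and symbols exchanged. Accounting for information one sample at a time is familiar from learning theory [18], and our tournament uses a weight argument in the style of Berlekamp [19]. Theorem 3 uses the device of hiding light symbols among heavy ones [20], [8]. The entropy problem behind the total variation formula in Theorem 2(a) is known from the study of Lorenz curves [21].

## II. Problem Formulation

We first describe the model and then define the function that turns out to be its capacity. Logarithms are natural, $0\log(0/t)=0$ for $t\ge0$, $\|\cdot\|$ is the $\ell_1$ norm, and $\langle p,f\rangle=\sum_xp(x)f(x)$.

### A. Nonparametric Composite Hypothesis Testing

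Let $a:[0,\infty)^2\to[0,\infty)$ be continuous and symmetric, with
$$a(\lambda s,\lambda t)=\lambda a(s,t),\qquad a(s,0)=0,\qquad \min\{s,t\}\le a(s,t)\le\tfrac12(s+t).$$
For distributions on $[k]=\{1,\dots,k\}$, put
$$d(p,q)=1-\sum_xa(p(x),q(x)).$$
The choices $\min\{s,t\}$, $\sqrt{st}$ and $2st/(s+t)$ give total variation, squared Hellinger distance and Le Cam's divergence. In all cases $d(p,q)\le\frac12\|p-q\|$.

Fix $\delta\in(0,1)$ and a sequence $B_n\ge1$ with $\log B_n=o(n)$. A family $(p_j)_{j\in\mathcal I}$ of distributions on $[k]$, divided into $M$ clusters, is *admissible* if each cluster has at most $B_n$ members and $d(p_i,p_j)\ge\delta$ whenever $i$ and $j$ lie in different clusters.

Each $p_j$ generates a training sequence $\mathbf x_j$ of $N$ i.i.d. samples, labeled by its cluster. One of the $p_j$ also generates a test sequence $\mathbf y=(y_1,\dots,y_n)$ of i.i.d. samples. All sequences are independent. A test, possibly randomized, must name the cluster of the distribution that generated $\mathbf y$. We study the regime
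$$n\to\infty,\qquad n/k\to0,\qquad N/k\to c\in[0,\infty],\qquad M=\lceil e^{nD}\rceil. \tag{1}$$

**Definition 1.** The rate $D$ is *achievable* if there are tests whose error probability tends to zero uniformly over admissible families and over the index generating $\mathbf y$. The discrimination capacity $\bar D$ is the supremum of the achievable rates.

Theorem 1 will show that averaging the error over equally likely hypotheses gives the same capacity.

### B. Connection to the Channel Coding Problem

Think of $(kp_j(x))_{x\in[k]}$ as a codeword of length $k$. The decoder sees each codeword only through its training counts, which are approximately Poisson. The codebook is chosen by an adversary subject to a minimum distance. We therefore expect a minimum over input distributions in place of Shannon's maximum.

An *ensemble* is a finitely supported random pair $(U,\Theta)$ with $\Theta\ge0$ and $\mathbb E\Theta=1$. Here $\Theta$ represents $kp_j(x)$, and $U$ represents what all classes have in common at the symbol $x$.

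Let $\Theta'$ be a conditionally independent copy of $\Theta$ given $U$. Given $(U,\Theta)$, let $X\sim\mathrm{Poi}(c\Theta)$. Write $\mu_U=\mathbb E[\Theta|U]$ and $\hat\Theta=\mathbb E[\Theta|U,X]$. For $c=\infty$, take $X=\hat\Theta=\Theta$. The *separation* and the *information* of the ensemble are
$$\Delta=1-\mathbb E\,a(\Theta,\Theta'),\qquad J_c=\mathbb E\Big[\hat\Theta\log\frac{\hat\Theta}{\mu_U}\Big].$$
The quantity $J_c$ is the information that one test sample carries about the training counts of its class, given $U$. Define
$$C(\delta,c)=\inf\{J_c:\ \Delta\ge\delta\}. \tag{2}$$
Three values of $U$ suffice, because for fixed conditional laws (2) is a linear program in the law of $U$ with three constraints.

### C. Preliminaries on the Function $C$

**Lemma 1.** The function $C(\delta,c)$ is finite, nonnegative and nondecreasing in $c$. It is continuous on $(0,1)\times(0,\infty)$, and $C(\cdot,\infty)$ is continuous on $(0,1)$. Moreover,
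$$C(\delta,\infty)-1/c\le C(\delta,c)\le C(\delta,\infty). \tag{3}$$

*Proof:* See Appendix A.

## III. Main Results

### A. The Discrimination Capacity

**Theorem 1.** In the regime (1), $\bar D=C(\delta,c)$. More precisely:

(a) If $D<C(\delta,c)$, the test of Section III-B, with suitable fixed parameters, has error probability at most $e^{-\kappa n}$ for some $\kappa>0$ and all large $n$. This holds uniformly over admissible families and the true index.

(b) If $D>C(\delta,c)$, then for every sequence of tests there are admissible families, with one distribution per cluster, on which the average error probability under equally likely hypotheses tends to one. For $c=\infty$, this remains true if the test is told the distributions.

*Proof:* See Appendices B and C.

### B. Good–Turing Tournament Test

For finite $c$, the distributions cannot be estimated consistently. The test instead estimates, for a small set of classes and each symbol $x$, which class is likely to have produced $x$. Its parameters are $c_1,c_2>0$ with $c_1+c_2<c$, integers $2\le\ell_0\le L$, and $\epsilon,\beta\in(0,1)$.

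**Step 1 (splitting).** Let $\hat p_j$ be the empirical distribution of the first $\lceil c_2k\rceil$ samples of $\mathbf x_j$. Draw independent $N_j\sim\mathrm{Poi}(c_1k)$, and let $Z_j(x)$ count the occurrences of $x$ in the next $N_j$ samples. If any sequence is too short, decide arbitrarily.

**Step 2 (Good–Turing across classes).** Let $S\subseteq\mathcal I$ have size $\ell\ge\ell_0$, and fix $x$. Write $Z_j=Z_j(x)$, $\Phi_z=|\{j\in S:Z_j=z\}|$ and $K=\lceil\ell^{1/3}\rceil$. For $j\in S$, put
$$\hat\lambda_j=\begin{cases}(Z_j+1)\Phi_{Z_j+1}/\Phi_{Z_j},&Z_j<K,\\ Z_j,&Z_j\ge K,\end{cases}\qquad q_S(j|x)=\Big(1-\frac1\ell\Big)\frac{\hat\lambda_j}{\|\hat\lambda\|}+\frac1{\ell^2}. \tag{4}$$
If $\hat\lambda=0$, read $\hat\lambda/\|\hat\lambda\|$ as the uniform vector. For $1\le|S|<\ell_0$, let $q_S(\cdot|x)$ be uniform on $S$. In both cases $q_S(j|x)=0$ for $j\notin S$.

**Step 3 (scores).** A *group* $G$ is a set of $L$ indices from distinct clusters. For a probability vector $\omega$ on the nonempty subsets of $G$, put
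$$g_j^\omega(x)=\epsilon+(1-\epsilon)L\sum_S\omega_Sq_S(j|x),\qquad j\in G.$$
Fix a finite $(\epsilon^2/L)$-net of such vectors in $\ell_1$. Choose $\hat\omega$ in the net to maximize $\min_{j\in G}\langle\hat p_j,\log g_j^\omega\rangle$. Let $s_{G,j}(x)$ be $\log g_j^{\hat\omega}(x)$ rounded down to a multiple of $\epsilon$. Then $|s_{G,j}|\le b:=1+\log(L/\epsilon)$, and
$$\frac1L\sum_{j\in G}e^{s_{G,j}(x)}\le1\qquad\text{for every }x. \tag{5}$$

**Step 4 (tournament).** All indices start active, with total score zero. In each round $t=1,\dots,n_1$, where $n_1=\lfloor\beta n\rfloor$, do the following.

1. Among active indices with equal totals, form disjoint groups by a fixed rule until no more can be formed.
2. Retire the indices left over, and put their clusters on a *shortlist*.
3. Add $s_{G,j}(y_t)$ to the total of each member $j$ of each group $G$.

**Step 5 (decision).** Let $\sigma_{ij}=(Z_i-Z_j)/(Z_i+Z_j)$, with $0/0=0$. Say that $i$ *beats* $j$ if
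$$\frac1{n-n_1}\sum_{t>n_1}\sigma_{ij}(y_t)>\frac12\langle\hat p_i+\hat p_j,\sigma_{ij}\rangle. \tag{6}$$
Output a shortlisted cluster with a member that beats all members of all other shortlisted clusters. Since $\sigma_{ji}=-\sigma_{ij}$, there is at most one. If there is none, decide arbitrarily.

The reason this works is as follows. By (5), no total can exceed $\log|\mathcal I|$. While the true index is active, however, it gains nearly $C(\delta,c)$ per round. It must therefore retire, which puts its cluster on a shortlist of polynomial size.

The test uses $Mke^{o(n)}$ operations, although the constants grow rapidly as $D$ approaches capacity.

### C. Long and Short Training Sequences

Write $C_{\mathrm{TV}}$ and $C_{\mathrm H}$ for (2) under total variation and squared Hellinger separation. Let $\varphi(r)=r\log r-r+1$.

**Theorem 2.**

(a) For long training sequences, or known distributions,
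$$C_{\mathrm H}(\delta,\infty)=\log\frac1{1-\delta},\qquad C_{\mathrm{TV}}(\delta,\infty)=\sup_{t>0}\Big\{t\delta-\log\frac{\sinh t}{t}\Big\}.$$

(b) For short training sequences, $\lim_{c\to0}C(\delta,c)/c=\varphi(r(\delta))$, where
$$r_{\mathrm H}(\delta)=\frac1{1-\delta},\qquad r_{\mathrm{TV}}(\delta)=\begin{cases}1+3\delta^2,&\delta\le1/3,\\[2pt] \dfrac8{9(1-\delta)},&\delta\ge1/3.\end{cases}$$

*Proof:* See Appendix D.

Since $a(s,t)\ge\min\{s,t\}$, every $d$ has $C\ge C_{\mathrm{TV}}$. Hence the capacity is positive for all $c>0$, and it is at least a constant multiple of $c$ as $c\to0$.

**Remark 1.** Squared Hellinger separation $\delta$ forces Chernoff information at least $-\log(1-\delta)$. Thus the parametric rate of [1, Proposition 1] cannot be improved as a function of the least Chernoff information. Under total variation separation, that proposition guarantees only $-\frac12\log(1-\delta^2)\sim\delta^2/2$ as $\delta\to0$. The capacity is $C_{\mathrm{TV}}(\delta,\infty)\sim3\delta^2/2$.

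### D. Upper Bound for Nearest-Neighbor Tests

A *nearest-neighbor test* outputs the cluster of $\arg\min_j\Psi(\mathbf x_j,\mathbf y)$, with ties broken uniformly at random. The function $\Psi$ is arbitrary and may depend on $n,N,k,M$ and $\delta$. This class contains the KS test of [1] and its MMD test with any kernel. It also contains minimization of Gutman's statistic, and maximum likelihood with any estimator fitted to each class separately.

**Theorem 3.** Let $0<c\le(1-\delta)^2/22$ and $D\ge500c^2/(1-\delta)^3$. For every sequence of nearest-neighbor tests, there are admissible families, with one distribution per cluster, on which the average error probability under equally likely hypotheses is at least $\frac12-o(1)$.

*Proof:* See Appendix E.

As $c\to0$, these tests therefore attain only a fraction $O(c)$ of the capacity. To attain capacity, a test must use the training data of other classes when it scores a class.

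## IV. Numerical Results

Table I evaluates Theorem 2 for total variation separation and compares it with the rate guaranteed by the Chernoff bound of [1].

**Table I. Rates in nats per test sample**

| $\delta$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| Chernoff rate $-\frac12\log(1-\delta^2)$ | 0.0050 | 0.047 | 0.144 | 0.337 | 0.830 |
| Capacity $C_{\mathrm{TV}}(\delta,\infty)$ | 0.0150 | 0.139 | 0.409 | 0.898 | 1.996 |
| Slope of $C_{\mathrm{TV}}(\delta,c)$ at $c=0$ | 0.00045 | 0.034 | 0.245 | 1.255 | 11.53 |

For example, take $\delta=0.9$ and $N=k$. By (3), the capacity is at least $0.99$. This exceeds the rate $0.83$ that the Chernoff bound guarantees even for known distributions.

## V. Conclusion

We found the discrimination capacity for unknown distributions on large alphabets, together with a test that attains it and a strong converse. We also showed that comparing the test sequence with one training sequence at a time loses an unbounded factor.

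The condition $n=o(k)$ is used in both directions of Theorem 1. For equal lengths $N=n$, the theorem gives capacity zero when $k/n\to\infty$. We do not determine the capacity when $n$ is proportional to $k$. In that regime, even the existence of admissible families of a given rate is a sphere-packing problem.

## Appendix

### A. Proof of Lemma 1

We have $J_c=\mathbb E[\hat\Theta\log\hat\Theta]-\mathbb E[\mu_U\log\mu_U]$. Since a Poisson count can be thinned, Jensen's inequality shows that $J_c$ is nonnegative and nondecreasing on $[0,\infty]$. Take $U$ constant, and let $\Theta=1/(1-\delta)$ with probability $1-\delta$ and $\Theta=0$ otherwise. This ensemble has $\Delta=\delta$, so
$$C(\delta,c)\le-\log(1-\delta). \tag{7}$$

Next take two ensembles $(U_i,\Theta_i)$, numbers $s_i>0$, and weights $w_1+w_2=1$. Put $s=w_1s_1+w_2s_2$. With probability $w_is_i/s$, let $U=(i,U_i)$ and $\Theta=s\Theta_i/s_i$. This is an ensemble, and by homogeneity
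$$\Delta=\sum_iw_i\Delta^{(i)},\qquad J_{1/s}=\sum_iw_iJ^{(i)}_{1/s_i}.$$
So $C$ is convex in $(\delta,1/c)$, and hence continuous on $(0,1)\times(0,\infty)$. The same mixture with $s_1=s_2$ shows that $C(\cdot,\infty)$ is convex, and hence continuous.

For (3), put $\tilde\Theta=(X+1)/c$. Since $\mathbb E[\Theta/\tilde\Theta\mid\Theta]=1-e^{-c\Theta}\le1$, Jensen's inequality gives $\mathbb E[\Theta\log(\Theta/\tilde\Theta)]\le0$. Using $u\log(u/v)\ge u-v$, we get
$$J_\infty-J_c=\mathbb E\Big[\Theta\log\frac\Theta{\tilde\Theta}\Big]-\mathbb E\Big[\hat\Theta\log\frac{\hat\Theta}{\tilde\Theta}\Big]\le\mathbb E[\tilde\Theta-\hat\Theta]=\frac1c.\qquad\blacksquare$$

### B. Proof of Theorem 1(a)

Call an event *negligible* if its probability is at most $Ae^{-\kappa k}$, where $A,\kappa>0$ do not depend on $n$, $k$ or the distributions. Since $n=o(k)$, a union of $e^{O(n)}$ negligible events with common constants has probability at most $e^{-n}$ for large $n$.

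The event that a given sequence is too short in Step 1 is negligible. We may therefore treat the $Z_j(x)$ as independent Poisson variables with means $\lambda_j(x)=c_1kp_j(x)$, independent of the $\hat p_j$.

The proof uses three lemmas and the following inequality for nonzero nonnegative vectors:
$$\|v'\|\cdot\Big\|\frac v{\|v\|}-\frac{v'}{\|v'\|}\Big\|\le2\|v-v'\|. \tag{8}$$

**Lemma 2.** Let $\ell\ge2$, let $Z_j\sim\mathrm{Poi}(\lambda_j)$, $j\in[\ell]$, be independent, and let $q$ be given by (4). Put $\Lambda=\sum_j\lambda_j$, $T_z=\sum_j\lambda_j1\{Z_j=z\}$ and $\eta_\ell=4\ell^{-1/6}(1+2\log\ell)$. Then
$$\mathbb E\sum_j\lambda_j\log(\ell q(j))\ge\sum_z\mathbb ET_z\,\log\frac{\ell\,\mathbb ET_z}{\Lambda\,\mathbb E\Phi_z}-\eta_\ell(\Lambda+\ell).$$

*Proof:* We may assume $\Lambda>0$. Let $\lambda_j^*=T_{Z_j}/\Phi_{Z_j}$ and $q^*=\lambda^*/\Lambda$, which is a probability vector. Indices with equal counts have equal values of $q$, so
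$$\sum_j\lambda_j\log(\ell q(j))=\sum_zT_z\log\frac{\ell T_z}{\Lambda\Phi_z}-\Lambda D_{KL}(q^*\|q).$$
By convexity of relative entropy, the expectation of the first term on the right is at least the sum in the lemma. It remains to bound the second term. We have
$$\|\hat\lambda-\lambda^*\|\le\sum_{z<K}\big|(z+1)\Phi_{z+1}-T_z\big|+\sum_j|Z_j-\lambda_j|1\{Z_j\ge K\}.$$

The identity $(z+1)P(Z_j=z+1)=\lambda_jP(Z_j=z)$ shows that $(z+1)\Phi_{z+1}-T_z$ has mean zero and variance
$$(z+1)\sum_j\lambda_jP(Z_j\in\{z,z+1\}).$$
These variances sum over $z<K$ to at most $2K\Lambda$. By the Cauchy–Schwarz and Markov inequalities, $\mathbb E|Z_j-\lambda_j|1\{Z_j\ge K\}\le\lambda_j/\sqrt K$. Hence
$$\mathbb E\|\hat\lambda-\lambda^*\|\le K\sqrt{2\Lambda}+\Lambda/\sqrt K\le3\ell^{-1/6}(\Lambda+\ell).$$

By (4) and (8), $\frac12\Lambda\|q-q^*\|\le\|\hat\lambda-\lambda^*\|+\Lambda/\ell$. This also holds when $\hat\lambda=0$. Finally, $q^*/q\le\ell^2$, and $u\log u\le(u-1)_+(1+2\log\ell)$ for $0\le u\le\ell^2$. Thus
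$$D_{KL}(q^*\|q)\le\tfrac12(1+2\log\ell)\|q-q^*\|.$$
Combining the last three bounds proves the lemma. $\blacksquare$

The next lemma gives concentration even when a few symbols carry much of the mass.

**Lemma 3.** Fix $\ell$ and a bounded function $f$ on $\{0,1,\dots\}^\ell$. Suppose that $f(z)-f_\infty(z/\|z\|)\to0$ as $\|z\|\to\infty$, for a Lipschitz function $f_\infty$ on the simplex. Let $Z(x)=(Z_1(x),\dots,Z_\ell(x))$. Then, for each fixed $\eta>0$ and $j\in[\ell]$, the event that $\sum_xp_j(x)f(Z(x))$ differs from its mean by more than $\eta$ is negligible.

*Proof:* Let $\Lambda_x=\|\lambda(x)\|$, so that $\sum_x\Lambda_x=c_1k\ell$. Call $x$ *heavy* if $\Lambda_x>\Lambda_0$, where the constant $\Lambda_0$ is chosen below. The other symbols satisfy $\sum p_j(x)^2\le\Lambda_0/(c_1k)$. By Hoeffding's inequality, a deviation of $\eta/2$ in their contribution is negligible.

Let $\zeta=\sup\{|f(z)-f_\infty(z/\|z\|)|:\|z\|\ge\Lambda_0/2\}$. For heavy $x$,
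$$\Lambda_x\big|f(z)-f_\infty(\lambda(x)/\Lambda_x)\big|\le\zeta\Lambda_x+A_f\|z-\lambda(x)\|,$$
where $A_f$ depends only on $f$ and $f_\infty$. This follows from boundedness if $\|z-\lambda(x)\|\ge\Lambda_x/2$, and from (8) otherwise. Put
$$W=\sum_{x\text{ heavy}}\|Z(x)-\lambda(x)\|.$$
The contribution of the heavy symbols then differs from its mean by at most $2\zeta\ell+A_f(W+\mathbb EW)/(c_1k)$.

There are at most $c_1k\ell/\Lambda_0$ heavy symbols. A Poisson variable satisfies $\mathbb Ee^{t|Z-\lambda|}\le2e^{\lambda t^2}$ for $0<t\le1$. Hence
$$\mathbb Ee^{tW}\le\exp\{c_1k\ell(\ell/\Lambda_0+t^2)\}.$$
Given $\eta'>0$, choose $t$ small and then $\Lambda_0$ large, so that this is at most $e^{t\eta'k}$ and $\zeta\le\eta'$. Then $\mathbb EW\le\eta'k$, and $\{W>2\eta'k\}$ is negligible. A small enough $\eta'$ completes the proof. $\blacksquare$

For nonempty $S\subseteq\mathcal I$, define
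$$I_S=\frac1{|S|}\sum_{j\in S}\big\langle p_j,\log(|S|\,q_S(j|\cdot))\big\rangle.$$
This is an average over the members of $S$, and it vanishes if $|S|<\ell_0$. The last lemma turns such averages into a guarantee for every member of a group.

**Lemma 4.** If $I_S\ge C_1$ for all $S\subseteq G$ with $|S|\ge\ell_0$, then
$$\max_\omega\min_{j\in G}\langle p_j,\log g_j^\omega\rangle\ge\log(1-\epsilon)-\log(e^{-C_1}+\ell_0/L).$$

*Proof:* Each $\langle p_j,\log g_j^\omega\rangle$ is continuous and concave in $\omega$. By the minimax theorem, it suffices to find, for each probability vector $\nu$ on $G$, an $\omega$ for which the $\nu$-average satisfies the bound.

Write $\nu$ as a mixture, with weights $\omega_S$, of the uniform distributions on its nested upper level sets. Then $\nu_j=\sum_{S\ni j}\omega_S/|S|$. For $\nu_j>0$, Jensen's inequality gives
$$\log\frac{g_j^\omega(x)}{1-\epsilon}\ge\log(L\nu_j)+\sum_{S\ni j}\frac{\omega_S}{|S|\nu_j}\log(|S|\,q_S(j|x)).$$
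Multiply by $\nu_jp_j(x)$ and sum over $j$ and $x$. The right side becomes $\log L-H(\nu)+\sum_S\omega_SI_S$, where $H$ is entropy.

Let $w$ be the total weight of the sets of size less than $\ell_0$. These sets are nested, so their union has fewer than $\ell_0$ elements. With $h$ the binary entropy, it follows that $H(\nu)\le h(w)+w\log\ell_0+(1-w)\log L$. The right side is therefore at least
$$w\log(L/\ell_0)+(1-w)C_1-h(w)\ge-\log(\ell_0/L+e^{-C_1}),$$
by the log-sum inequality. $\blacksquare$

**Choice of parameters.** Let $D<C(\delta,c)$. By Lemma 1, there are $c_1,c_2>0$ with $c_1+c_2<c$, and constants with $D<C_0<C_1<C(\delta,c_1)$. Again by Lemma 1, choose $\ell_0$ so that
$$C((1-1/\ell)\delta,c_1)-\eta_\ell(1+1/c_1)>C_1\qquad\text{for all }\ell\ge\ell_0.$$
Choose $L$ and $\epsilon$ so that the bound of Lemma 4 is at least $C_0+4\epsilon$. Choose $\beta<1$ with $\beta C_0>D$.

**The scores.** Let $S$ be a subset of a group, with $|S|=\ell\ge\ell_0$. Form an ensemble by taking $U$ uniform on $[k]$ and $\Theta=kp_i(U)$, where $i$ is uniform on $S$ and independent of $U$. Its separation is
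$$\Delta=\ell^{-2}\sum_{i,j\in S}d(p_i,p_j)\ge(1-1/\ell)\delta.$$
With parameter $c_1$, and in the notation of Lemma 2 at the symbol $x$,
$$P(U=x,X=z)=\frac{\mathbb E\Phi_z}{k\ell},\qquad\hat\Theta=\frac{\mathbb ET_z}{c_1\mathbb E\Phi_z},\qquad\mu_x=\frac{\Lambda_x}{c_1\ell}.$$
Summing Lemma 2 over $x$ and dividing by $c_1k\ell$ gives
$$\mathbb EI_S\ge J_{c_1}-\eta_\ell(1+1/c_1).$$
This exceeds $C_1$ by a margin that does not depend on $k$ or the distributions.

In (4) we have $\|\hat\lambda-Z\|\le2K\ell$. Hence Lemma 3 applies to $f=\log(\ell q(j))$, with $f_\infty(v)=\log((\ell-1)v_j+1/\ell)$. It shows that $\{I_S<C_1\}$ is negligible.

Conditionally on the counts, Hoeffding's inequality shows that $\{|\langle\hat p_j-p_j,\log g_j^\omega\rangle|>\epsilon\}$ is negligible for each $\omega$ in the net. Relative to Lemma 4, restricting to the net costs at most $\epsilon$, using $\hat p_j$ costs at most $2\epsilon$, and rounding costs at most $\epsilon$. There are at most $|\mathcal I|^L=e^{O(n)}$ groups. So, except with probability $e^{-n}$,
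$$\langle p_j,s_{G,j}\rangle\ge C_0\qquad\text{for all groups }G\text{ and all }j\in G. \tag{9}$$

**The pairwise statistics.** Let $i$ and $j$ lie in different clusters. Given $Z_i(x)+Z_j(x)$, the count $Z_i(x)$ is binomial. Using $1-e^{-t}\ge t/(1+t)$ and the Cauchy–Schwarz inequality,
$$\mathbb E\langle p_i-p_j,\sigma_{ij}\rangle=\sum_x\frac{(p_i-p_j)^2}{p_i+p_j}\big(1-e^{-c_1k(p_i+p_j)}\big)\ge\sum_x\frac{(p_i-p_j)^2}{p_i+p_j+1/(c_1k)}\ge\gamma,$$
where $\gamma=4\delta^2/(2+1/c_1)$. By Lemma 3 and Hoeffding's inequality, except with probability $e^{-n}$, all such ordered pairs satisfy
$$\langle p_i-p_j,\sigma_{ij}\rangle\ge\gamma/2,\qquad|\langle\hat p_i-p_i,\sigma_{ij}\rangle|\le\gamma/8. \tag{10}$$

**The error probability.** Condition on training data satisfying (9) and (10), and let $i$ be the true index. The members of a group have equal totals. By (5), the sum of $e^{\text{total}}$ over active indices therefore never increases, so every active total is at most $\log|\mathcal I|=nD+o(n)$.

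The groups in round $t$ depend only on $y_1,\dots,y_{t-1}$. By (9), each increment received by $i$ has conditional mean at least $C_0$. Define its increments to be $C_0$ after it retires. By Azuma's inequality, for large $n$,
$$P(i\text{ never retires})\le\exp\Big(-\frac{(n_1C_0-\log|\mathcal I|)^2}{8b^2n_1}\Big).$$
This is exponentially small, since $\beta C_0>D$. If $i$ retires, its cluster is shortlisted.

In each round there are $O(n)$ possible totals. For each total, the leftover indices lie in fewer than $L$ clusters. So the shortlist has $O(n^2)$ clusters, containing $e^{o(n)}$ indices, and it is independent of the last $n-n_1$ test samples.

For any $j$ in another cluster, (10) shows that the mean of the left side of (6) exceeds the right side by at least $\gamma/8$. Thus $i$ fails to beat $j$ with probability at most $e^{-(n-n_1)\gamma^2/128}$. A union bound over the shortlist completes the proof. $\blacksquare$

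### C. Proof of Theorem 1(b)

Let $D>C(\delta,c)$. There is an ensemble with $\Delta>\delta$ and $J_{c'}<D$, where $c<c'<\infty$ if $c$ is finite and $c'=\infty$ otherwise. For $c>0$ this follows from Lemma 1. For $c=0$ it holds because $J_{c'}\to0$ as $c'\to0$ for any fixed ensemble.

Both $\Delta$ and $J_{c'}$ are continuous in the finitely many values of $\Theta$. Replacing $\Theta$ by $(1-\epsilon)\Theta+\epsilon$ for small $\epsilon$, we may assume that $\Theta>0$. Choose $\alpha>1$ and $D'$ with $\alpha J_{c'}<D'<D$, and put $\tau=\alpha n/k$, so that $\tau\to0$.

**A random family.** Draw $U(x)$, $x\in[k]$, i.i.d. from the law of $U$. Given these, draw $\theta_j(x)$, $j\in[M]$, independently from the law of $\Theta$ given $U=U(x)$. Let $p_j=\theta_j/\|\theta_j\|$.

Since $\log M=o(k)$, Hoeffding's inequality gives
$$\frac{\|\theta_j\|}k\to1,\qquad\frac1k\sum_xa(\theta_i(x),\theta_j(x))\to1-\Delta$$
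in probability, uniformly over $i\ne j$. The function $a$ is homogeneous and uniformly continuous on bounded sets. So the family is admissible with probability tending to one.

**A Poisson experiment.** Let $m$ be uniform on $[M]$. Reveal the $U(x)$ and conditionally independent counts
$$X_j(x)\sim\mathrm{Poi}(c'\theta_j(x)),\qquad Y(x)\sim\mathrm{Poi}(\tau\theta_m(x)).$$
If $c'=\infty$, reveal $X_j=\theta_j$ instead, which determines $p_j$.

Listing the counted symbols in random order gives i.i.d. sequences of Poisson length. With probability tending to one, all the training sequences have length at least $N$ and the test sequence has length at least $n$. By truncating them, any test can be run in this experiment, and its average success probability changes by $o(1)$. It therefore suffices to show that every decision $\hat m$ in the Poisson experiment has $P(\hat m=m)\to0$.

**The threshold bound.** Let $Q$ be the law under which, given the $U(x)$, the $Y(x)$ are independent $\mathrm{Poi}(\tau\mu_{U(x)})$ variables, independent of the training counts. The law of the observations given $m=j$ has density
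$$R_j=\prod_x\rho(U(x),X_j(x),Y(x)),\qquad\rho(u,z,y)=\mathbb E\big[e^{-\tau(\Theta-\mu_u)}(\Theta/\mu_u)^y\,\big|\,U=u,X=z\big]$$
with respect to $Q$. Therefore
$$P(\hat m=m)\le P(R_m>e^{nD'})+\frac{e^{nD'}}M\sum_jQ(\hat m=j)=P(R_m>e^{nD'})+o(1).$$

Since $\Theta$ lies between two positive constants, the following estimates hold uniformly in $(u,z)$.

- For $y=0$, which has probability $1-O(\tau)$, we have $\log\rho=-\tau(\hat\Theta-\mu_u)+O(\tau^2)$.
- For $y=1$, which has probability $\tau\hat\Theta+O(\tau^2)$, we have $\log\rho=\log(\hat\Theta/\mu_u)+O(\tau)$.
- For $y\ge2$, we have $|\log\rho|=O(y)$ and $\mathbb E[Y^2;Y\ge2]=O(\tau^2)$.

Since $\mathbb E[\hat\Theta-\mu_U]=0$, each of the $k$ i.i.d. terms of $\log R_m$ has mean $\tau J_{c'}+O(\tau^2)$ and second moment $O(\tau)$. By Chebyshev's inequality, $n^{-1}\log R_m\to\alpha J_{c'}<D'$ in probability. $\blacksquare$

### D. Proof of Theorem 2

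For $V\ge0$ with mean one, let $\Delta(V)$ and $J_t(V)$ be the separation and information when $U$ is constant and $\Theta=V$.

For a general ensemble and each $u$ with $\mu_u>0$, put $w_u=P(U=u)\mu_u$. Let $V_u$ have the law of $\Theta/\mu_u$ given $U=u$. Then
$$\sum_uw_u=1,\quad\sum_u\frac{w_u}{\mu_u}\le1,\quad\Delta=\sum_uw_u\Delta(V_u),\quad J_c=\sum_uw_uJ_{c\mu_u}(V_u). \tag{11}$$

For Hellinger separation, $\Delta(V)=1-(\mathbb E\sqrt V)^2$. For total variation, write $V$ as a nondecreasing function of a variable $W$ that is uniform on $[-1,1]$. With $(V',W')$ an independent copy,
$$\Delta(V)=\tfrac12\mathbb E|V-V'|=\mathbb E[V\,\mathrm{sgn}(W-W')]=\mathbb E[VW].$$

The total variation optimizers below are bounded but not finitely supported. They are approached by ensembles: increase $\delta$ slightly and average the optimizer over a fine partition of $[-1,1]$.

**Part (a).** In the Hellinger case, Jensen's inequality under the measure $V\,dP$ gives
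$$\mathbb E[V\log V]\ge-2\log\mathbb E\sqrt V=-\log(1-\Delta(V)).$$
Convexity and (11) give the lower bound, and (7) matches it.

In the total variation case, the variational formula for relative entropy gives
$$\mathbb E[V\log V]\ge t\,\mathbb E[VW]-\log\mathbb Ee^{tW}=t\Delta(V)-\log\frac{\sinh t}t.$$
With (11), this is the lower bound. Equality holds for $V$ proportional to $e^{tW}$, where $\coth t-1/t=\delta$.

**Part (b): the least second moment.** We first show that
$$\min\{\mathbb EV^2:\ \Delta(V)\ge\delta\}=r(\delta). \tag{12}$$
In the Hellinger case, Hölder's inequality gives $1\le(\mathbb E\sqrt V)^2\,\mathbb EV^2$. Equality holds for the ensemble used in (7).

In the total variation case, let $V_0=1+3\delta W$ if $\delta\le1/3$. Otherwise let $V_0=(W-1+2v)_+/v^2$, where $v=3(1-\delta)/2$. Direct integration gives $\mathbb EV_0=1$, $\mathbb E[V_0W]=\delta$ and $\mathbb EV_0^2=r(\delta)$. Write $V_0=(b_0+b_1W)_+$ with $b_1>0$. Any feasible $V$ has
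$$\mathbb E[VV_0]\ge b_0+b_1\delta=\mathbb EV_0^2,$$
and the Cauchy–Schwarz inequality proves (12).

**Upper bound.** Fix a finitely supported $V$. Then $J_c(V)=\mathbb E\varphi(\mathbb E[V|X])$. The conditional mean is $1+O(c)$ when $X=0$, and $\mathbb EV^2+O(c)$ when $X=1$. Hence $J_c(V)=c\varphi(\mathbb EV^2)+O(c^2)$. By (12), $\limsup_{c\to0}C(\delta,c)/c\le\varphi(r(\delta))$.

**Lower bound.** In both cases, differentiation shows that $\log r$ is convex and strictly increasing on $[0,1)$, with $r(0)=1$. For $s\ge0$,
$$\sqrt{\varphi(e^s)}=s\Big(\int_0^1ve^{sv}dv\Big)^{1/2}.$$
The integral is log-convex in $s$, so this is a product of nonnegative increasing convex functions. It follows that $\psi(s)=\sqrt{\varphi(r(s_+))}$ is convex and nondecreasing on $(-\infty,1)$.

Fix $\epsilon\in(0,\delta)$. Choose $0<\eta\le\epsilon/4$ with $(1-\eta)^3r(\epsilon/2)\ge1$. Put $A=2r(1-\epsilon)/\eta$ and $t_0=\eta/A$. We claim that
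$$J_t(V)\ge\min\{t,t_0\}\,\psi(\Delta(V)-\epsilon)^2. \tag{13}$$
Since $J_t$ is nonnegative and nondecreasing in $t$, we may assume that $0<t\le t_0$ and $s:=\Delta(V)-\epsilon>0$. Let
$$e_1=\mathbb E[V;X>0]=\mathbb E[V(1-e^{-tV})]\ge(1-\eta)t\,\mathbb E[V\min\{V,A\}].$$

If $\mathbb E[V;V>A]\ge\eta$, then $e_1/t\ge r(1-\epsilon)\ge r(s)$. Otherwise $V1\{V\le A\}$ has mean at least $1-\eta$. Both affinities $a$ are nondecreasing in each argument, so after normalization this variable has separation at least $\Delta(V)-2\eta\ge s+\epsilon/2$. By (12) and the convexity of $\log r$,
$$e_1/t\ge(1-\eta)^3r(s+\epsilon/2)\ge(1-\eta)^3r(\epsilon/2)r(s)\ge r(s).$$

In either case, $e_0:=P(X>0)\le t\le e_1$. Jensen's inequality on $\{X>0\}$ gives $J_t(V)\ge e_0\varphi(e_1/e_0)$. This expression is nonincreasing in $e_0$ on $(0,e_1]$, so it is at least $t\varphi(e_1/t)\ge t\varphi(r(s))$. This proves (13).

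Now take any ensemble with $\Delta\ge\delta$. By (11), (13), and the Jensen and Cauchy–Schwarz inequalities,
$$\psi(\delta-\epsilon)^2\le\Big(\sum_uw_u\psi(\Delta(V_u)-\epsilon)\Big)^2\le J_c\sum_u\frac{w_u}{\min\{c\mu_u,t_0\}}\le J_c\Big(\frac1c+\frac1{t_0}\Big).$$
Take the infimum over ensembles, let $c\to0$, and then let $\epsilon\to0$. $\blacksquare$

### E. Proof of Theorem 3

We construct a decoy training sequence that is nearer to $\mathbf y$ than the true one with probability $1/2$. We then show that some wrong class is nearer still.

**The ensemble.** Put $w=(1-\delta)/2$, $c'=2c$ and $\tau=2n/k$. Let $U$ take two values.

- With probability $wc'$, $U$ is *heavy* and $\Theta=1/c'$.
- Otherwise $U$ is *light*. Then $\Theta=\theta:=(1-w)/(w(1-wc'))$ with probability $w$, and $\Theta=0$ with probability $1-w$.

This gives $\mathbb E\Theta=1$ and $1-\Delta=w+w(1-w)<1-\delta$. We use the random family and Poisson experiment of Appendix C, whose construction did not require $\Theta>0$. Sequences that are too short are padded by a fixed rule. It suffices to bound the error in that experiment from below.

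Let $\lambda=c'\theta\le2c/w$, and let $\pi_\lambda$ be the $\mathrm{Poi}(\lambda)$ mass function. The hypothesis on $c$ gives $e\lambda/w\le1$. At a single symbol,
$$v:=\frac{P(\text{light},\,Y=1)}{P(\text{heavy},\,Y=1)}=\frac{(1-w)\tau e^{-\tau\theta}}{w\tau e^{-\tau/c'}}\le\frac1w$$
for large $n$.

**The decoy.** Let $X=X_m$ be the counts of the true class. Define $\tilde X$ independently at each symbol. It equals $X$ except in the following two cases.

- If $U$ is light and $Y=1$, set $\tilde X=0$ with probability $1-w$.
- If $U$ is heavy, $Y=1$ and $X=0$, set $\tilde X=z$ with probability $e\,v(1-w)\pi_\lambda(z)$, for each $z\ge1$. These probabilities sum to at most $e\lambda/w\le1$.

Given $Y=1$, the count $X$ is $\mathrm{Poi}(\lambda)$ at a light symbol and $\mathrm{Poi}(1)$ at a heavy one. So, for each $z\ge1$, the changes $z\to0$ and $0\to z$ both have probability $P(\text{light},Y=1)(1-w)\pi_\lambda(z)$. No other changes occur. Thus $(X,\tilde X,Y)$ and $(\tilde X,X,Y)$ have the same law.

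Generate a training sequence from $\tilde X$ in the same way as from each $X_j$. Let $\tilde\Psi$ and $\Psi_j$ be the resulting values of $\Psi$, with ties ordered by independent uniform variables. By symmetry,
$$P(\tilde\Psi<\Psi_m)=\tfrac12. \tag{14}$$

**Comparison with the wrong classes.** Given $(U,Y)$, the count vectors $X_j$, $j\ne m$, are i.i.d. Let $\tilde R$ be the density of the conditional law of $\tilde X$ with respect to theirs, evaluated at $\tilde X$. It is a product over symbols, with the following factors.

- At heavy symbols with $Y\ne1$, and at light symbols with $Y=1$, the factor is one.
- At light symbols with $Y=0$, it is $1+O(\tau)$.
- At light symbols with $Y\ge2$, which have probability $O(\tau^2)$, it is at most $1/w$.
- At heavy symbols with $Y=1$, which have probability at most $w\tau$, it is $1+v(1-w)e^{1-\lambda}\lambda^z$ for $\tilde X=z\ge1$, and $1-e\,v(1-w)(1-e^{-\lambda})$ for $\tilde X=0$. Both values are within $e\lambda/w\le2ec/w^2$ of one.

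Given $(U,Y)$, the mean of each factor is one plus the corresponding $\chi^2$-divergence. Hence
$$\mathbb E\tilde R\le\Big(1+\frac{4e^2c^2\tau}{w^3}+O(\tau^2)\Big)^k\le\exp\Big(\frac{64e^2c^2}{(1-\delta)^3}\,n+o(n)\Big).$$
Since $64e^2<500$, Markov's inequality gives a $D'<D$ with $P(\tilde R>e^{nD'})\to0$.

Let $F$ be the conditional distribution function of $\Psi_j$, $j\ne m$, in the tie-broken order, given $(U,Y,\mathbf y)$. The variables $F(\Psi_j)$, $j\ne m$, are independent and uniform on $[0,1]$. Therefore
$$P\Big(\min_{j\ne m}F(\Psi_j)>\frac nM\Big)=\Big(1-\frac nM\Big)^{M-1}\to0,$$
while
$$P\Big(F(\tilde\Psi)\le\frac nM\Big)\le P(\tilde R>e^{nD'})+\frac{ne^{nD'}}M\to0.$$
With probability tending to one, some wrong class thus has $\Psi_j<\tilde\Psi$. By (14), the test errs with probability at least $\frac12-o(1)$. $\blacksquare$
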